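# High-Confidence Spectral Density Estimation for Stationary non-Gaussian Time Series: Exact Rates and the Limits of the Periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumann (1996) showed that wavelet estimators of a spectral density keep the risk rates of the Gaussian case when the absolute sums of the $k$-th order cumulants are at most $K^k(k!)^{1+\gamma}$. We determine how far this agreement extends if a bound on the $L_2$-error has to hold with probability $1-e^{-u}$, $u\ge5$. For $T$ observations and a ball in the Besov space $B^m_{p,q}$ with $p,q\ge1$ and $m\ge\max\{1/2,1/p\}$, the smallest such bound is of order
$$\min\{1,\;T^{-m/(2m+1)}+\sqrt{u/T}+u^{1+2\gamma}/T\}.$$
The last term has no Gaussian counterpart. It is forced on all estimators by a stochastic volatility process. The rate is attained by a wavelet estimator built from medians of block periodograms, which uses $K$, $\gamma$ and the radius of the ball, but not $u,m,p,q$. For estimators that depend only on the ordinary periodogram at the Fourier frequencies, and for $u\le T^{3/(7+8\gamma)}$, the exact rate has the exponent $2+2\gamma$ in place of $1+2\gamma$.

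*Mathematics Subject Classification.* Primary 62M15; Secondary 62G07, 62C20.
*Key words and phrases.* Spectral density estimation, wavelet estimators, cumulants, minimax quantiles, median of means.
*Short title.* High-confidence spectral density estimation.

## 1. Introduction

We study the estimation of the spectral density $f$ of a zero mean, wide sense stationary time series from $T$ observations. Neumann (1996) carried nonlinear wavelet methods over to this problem without assuming normality. His only condition on the dependence is that the $k$-th order cumulants have absolute sum at most $K^k(k!)^{1+\gamma}$. Under this condition he proved that the empirical wavelet coefficients of the periodogram have Gaussian tails in a growing zone. He deduced that thresholding attains the Gaussian risk rate $T^{-2m/(2m+1)}$ in Besov classes. The exponent $\gamma$ limits the zone, but it leaves no trace in the risk.

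The rate of the risk cannot be improved, so the remaining question concerns the tails. Up to which confidence level can $f$ be estimated as well as from Gaussian data? Is the limit set by the model or by the use of the periodogram?

Let $R_T(u)$ be the smallest bound on the $L_2$-error that some estimator guarantees with probability $1-e^{-u}$, for all processes that satisfy the cumulant condition and have $f$ in a ball of $B^m_{p,q}$. Let $R_T^{G}(u)$ be the same quantity for the Gaussian members of this class. Let $R_T^{per}(u)$ be the quantity for the whole class when the estimator sees only the ordinary periodogram at the Fourier frequencies. For $p,q\ge1$, $m\ge\max\{1/2,1/p\}$ and $u\ge5$ we prove
$$R_T^{G}(u)\asymp\min\{1,\;T^{-m/(2m+1)}+\sqrt{u/T}\},\tag{1.1}$$
$$R_T(u)\asymp\min\{1,\;T^{-m/(2m+1)}+\sqrt{u/T}+u^{1+2\gamma}/T\},\tag{1.2}$$
$$R_T^{per}(u)\asymp T^{-m/(2m+1)}+\sqrt{u/T}+u^{2+2\gamma}/T\qquad\text{if }u\le T^{3/(7+8\gamma)}.\tag{1.3}$$
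Relation (1.1) serves as a benchmark. The main results are (1.2) and (1.3).

The two exponents come from two kinds of rare events. With probability about $e^{-u}$, the cumulant condition permits a single outlier of energy $u^{2+2\gamma}$. It is conspicuous in the data, but in the periodogram ordinates it imitates a larger variance. With the same probability the condition permits a rise of the volatility over the whole sample, of total energy $u^{1+2\gamma}$. No procedure can tell this event from a change of $f$. Our upper bounds show that nothing worse can happen.

For Gaussian series the rate of the risk is classical (Bentkus, 1986), and adaptive estimators were studied by Comte (2001) and Bigot *et al.* (2009). Tail bounds for particular quadratic estimators from non-Gaussian series are due to Rudzkis (1978), Neumann (1996) and, under another dependence condition, Zheng and Lamperski (2024). The exponent $2+2\gamma$ occurs in Neumann's cumulant bounds, and also in the inequalities of Götze, Sambale and Sinulis (2021) for quadratic forms in independent variables. These results do not say what an arbitrary estimator can achieve. Quantities such as $R_T(u)$ are called minimax quantiles by Ma, Verchand and Samworth (2024). We know of no earlier determination of them under cumulant conditions.

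For independent data, heavy tails need not spoil high-confidence estimation; see Catoni (2012), Devroye *et al.* (2016) and Lugosi and Mendelson (2019a, b). By (1.2), this principle fails under Neumann's condition when $\gamma>0$. We nevertheless borrow the directional median of means from Lugosi and Mendelson, and combine it with the sparse wavelet models of Birgé and Massart (2000). The usual analysis of such medians requires independent blocks, which we do not have. We use instead moments of products over distinct blocks, a device familiar from limited independence (Schmidt, Siegel and Srinivasan, 1995). Uniformity in the direction is obtained from the coefficients of these products, regarded as polynomials in the direction.

Section 2 fixes the notation and Section 3 contains the lower bounds. In Section 4 we estimate joint cumulants of quadratic forms. The estimators are defined in Section 5. Section 6 makes them adaptive and completes (1.1)–(1.3). Section 7 collects some remarks, and all proofs are given in Section 8.

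## 2. Basic notions

We observe $X_1,\dots,X_T$, $T\ge2$, from a real, zero mean, wide sense stationary process $\{X_t\}_{t\ge1}$. Its covariances are $c_r$, and its spectral density is $f(\omega)=(2\pi)^{-1}\sum_r c_re^{ir\omega}$ on $\Pi=[-\pi,\pi]$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L_2(\Pi)$ and $L_1(\Pi)$. The *periodogram ordinates* are
$$I_T(\omega_j)=\frac1{2\pi T}\Big|\sum_{t=1}^TX_te^{it\omega_j}\Big|^2,\qquad \omega_j=2\pi j/T,\quad 0\le j<T.$$

**(A1)** $\phi$ and $\psi$ are a real, compactly supported, orthonormal scaling function and wavelet of class $C^{r_0}$, $r_0\ge1$. The moments of $\psi$ vanish up to order $r_0$.

Let $\phi_{j,k},\psi_{j,k}$, $j\ge0$, $1\le k\le2^j$, be the periodized versions on $\Pi$ (Daubechies, 1992, Section 9.3). For every $j_0$, the $\phi_{j_0,k}$ and the $\psi_{j,k}$ with $j\ge j_0$ form an orthonormal basis, and the constants lie in the span of the $\phi_{j_0,k}$. Moreover,
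$$\|\phi_{j,k}\|_1+\|\psi_{j,k}\|_1\le C2^{-j/2},\qquad \|v'\|\le C2^j\|v\|\quad\text{for }v\in\operatorname{span}\{\psi_{j,k}\}_k.\tag{2.1}$$
The next assumption is Neumann's, with fixed $K>0$ and $\gamma\ge0$.

**(A2)** $\displaystyle\sup_{t_1}\sum_{t_2,\dots,t_k}|cum(X_{t_1},\dots,X_{t_k})|\le K^k(k!)^{1+\gamma}$ for all $k\ge2$.

It implies $\sum_r|c_r|\le2^{1+\gamma}K^2$, and hence $\|f\|\le2^\gamma K^2$. With $\alpha_{j,k}=\int f\psi_{j,k}$, the Besov ball is described as follows.

**(A3)** The sequence $\big(2^{j(m+1/2-1/p)}\|\alpha_{j,\cdot}\|_{\ell_p}\big)_{j\ge0}$ has $\ell_q$-norm at most $M$. Here $M>0$, $1\le p,q\le\infty$ and $\max\{1/2,1/p\}\le m<r_0$.

Put $\tilde p=\min\{p,2\}$ and $s=m+1/2-1/\tilde p$. Then
$$\|\alpha_{j,\cdot}\|_{\ell_{\tilde p}}\le M2^{-js},\qquad s\ge1/2.\tag{2.2}$$

Let $\mathcal P$ be the class of all processes that satisfy (A2) and (A3). The *confidence radius* of an estimator $\hat f$ is
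$$Q_T(\hat f,u)=\inf\Big\{x\ge0:\ \sup_{P\in\mathcal P}P(\|\hat f-f\|>x)\le e^{-u}\Big\}.$$
Then $R_T(u)$ is its infimum over all estimators, and $R_T^{per}(u)$ is its infimum over all measurable functions of the periodogram ordinates. We define $R^G_T(u)$ like $R_T(u)$, with $\mathcal P$ restricted to its Gaussian members.

Assumption (A1) is in force throughout. Positive constants $C$ and $c$ may change from line to line. They depend only on $K,\gamma,M$ and the wavelet, and in the lower bounds also on $m,p,q$.

## 3. Lower bounds for the confidence radius

The first bound applies to all estimators.

**Theorem 3.1.** *For all $T\ge2$ and $u\ge5$,*

(i) $R_T(u)\ge R_T^G(u)\ge c\min\{1,\,T^{-m/(2m+1)}+\sqrt{u/T}\}$,

(ii) $R_T(u)\ge c\min\{1,\,u^{1+2\gamma}/T\}$.

Part (ii) compares Gaussian white noise with a strictly stationary, finitely dependent and conditionally Gaussian white noise. The one-dimensional marginals of the latter have exponential moments that are bounded uniformly in $T$ and $u$. The obstruction is therefore one of dependence.

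The second bound applies to every way of processing the periodogram ordinates. Its proof uses only i.i.d. sequences.

**Theorem 3.2.** *For all $T\ge2$ and $u\ge5$,*
$$R_T^{per}(u)\ge c\min\{1,\;u^{2+2\gamma}/T,\;(u/T)^{1/4}\}.$$

Neumann works mainly with integrals of a tapered periodogram, which Theorem 3.2 does not cover. His estimators leave the coefficients of the scaling functions untouched. Whatever the thresholds, and also after shifting and symmetrizing, they therefore have the same integral as the tapered periodogram:
$$\int_\Pi\hat f=\sum_{t=1}^Th_t^2X_t^2\Big/\sum_{t=1}^Th_t^2.\tag{3.1}$$

**Proposition 3.1.** *If $\hat f$ satisfies (3.1) with nonrandom weights $h_t$, not all zero, then $Q_T(\hat f,u)\ge c\,u^{2+2\gamma}/T$ for all $T\ge2$ and $u\ge5$.*

## 4. Cumulants of blockwise quadratic forms

The following lemma uses the summation along a tree from Rudzkis (1978) and from the proof of Lemma 3.1 in Neumann (1996). The additional point is that one factorial in (A2) is cancelled when each observation enters only boundedly many forms.

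**Lemma 4.1.** *Assume (A2). Let $Z_e=X'A_eX-EX'A_eX$, $e\in\mathcal E$, be finitely many forms in $X=(X_1,\dots,X_T)'$, with complex matrices $A_e=A_e'$. Suppose that*

(a) *$A_e$ vanishes outside $D_e\times D_e$, where $\#D_e\le L$, and each $t$ lies in $D_e$ for at most $\mu$ indices $e$;*

(b) *every row of every $A_e$ has $\ell_\infty$-norm at most $a$, $\ell_2$-norm at most $\rho$ and $\ell_1$-norm at most $\beta$.*

*Then, for all $e_0\in\mathcal E$ and $n\ge2$,*
$$W_n(e_0):=\sum_{F\subset\mathcal E:\ e_0\in F,\ \#F=n}|cum(Z_e:e\in F)|\le C^n\mu^3L\rho^2\big(\mu\beta+\mu^2n^{2\gamma}a\big)^{n-2}.$$

Fix an integer $1\le d\le T/2$ and put $\ell=\lfloor T/(2d)\rfloor$. We consider two schemes of raw estimates $J_1,\dots,J_{2d-1}$, each with its own exponent $\kappa$.

**Scheme I** ($\kappa=1+2\gamma$). The $J_b$ are the periodograms of disjoint blocks,
$$J_b(\omega)=\frac1{2\pi\ell}\Big|\sum_{t=(b-1)\ell+1}^{b\ell}X_te^{it\omega}\Big|^2 .$$

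**Scheme II** ($\kappa=2+2\gamma$). All $J_b$ are equal to the circular Bartlett estimate
$$\frac1{2\pi}\sum_{|r|<\ell}\Big(1-\frac{|r|}\ell\Big)\check c_re^{ir\omega},\qquad \check c_r=\frac1T\sum_{t-t'\equiv r\ (\mathrm{mod}\ T)}X_tX_{t'}=\frac{2\pi}T\sum_{j=0}^{T-1}I_T(\omega_j)\cos(r\omega_j).$$

Scheme II uses only the periodogram ordinates. In both schemes $EJ_b$ does not depend on $b$. For complex $g\in L_2(\Pi)$ put $Z_b(g)=\int g\,(J_b-EJ_b)$.

**Proposition 4.1.** *Assume (A2) and (A3). In both schemes,*

(i) $\|EJ_b-f\|\le C\sqrt{d/T}$;

(ii) *for every $g$ and every $S\subset\{1,\dots,2d-1\}$ with $\#S=d$,*
$$\Big(E\prod_{b\in S}|Z_b(g)|^{18}\Big)^{1/(18d)}\le C\Big(\sqrt{d/T}\,\|g\|+\frac{d^\kappa}T\|g\|_1\Big).$$

The power 18 is merely convenient for the next section.

## 5. Median wavelet estimators of the spectral density

Let $N=2^{j_0}\ge d$. Let $\mathcal M_N$ consist of the real functions
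$$\sum_k\theta_k\phi_{j_0,k}+\sum_{j\ge j_0}\sum_k\theta_{j,k}\psi_{j,k}$$
with at most $k_j=\lfloor N2^{-(j-j_0)/2}\rfloor$ nonzero coefficients $\theta_{j,k}$ at each level $j$. This set is a finite union of finite-dimensional spaces. Let $\mathcal G_N$ be the set of elements of norm one in $\mathcal M_N-\mathcal M_N$. We define $\hat f_{N,d}$ as a measurable minimizer over $v\in\mathcal M_N$ of the continuous, coercive function
$$D(v)=\sup_{g\in\mathcal G_N}\Big|\operatorname*{med}_{1\le b\le2d-1}\int gJ_b-\int gv\Big|.$$

A union bound over a net of $\mathcal G_N$ would require $d$ to be of order $N$, which is too expensive when $\gamma$ is large. The next result holds for every $d\le N$.

**Proposition 5.1.** *Assume (A2). In both schemes, with probability at least $1-e^{-d}$,*
$$\sup_{g\in\mathcal G_N}\big|\operatorname*{med}_bZ_b(g)\big|\le C\big(\sqrt{N/T}+d^\kappa/T\big).$$

**Theorem 5.1.** *Assume (A2) and (A3), and let $1\le d\le\min\{N,T/2\}$. There is a constant $C_0$, depending only on $K,\gamma,M$ and the wavelet, such that in both schemes*
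$$P\Big(\|\hat f_{N,d}-f\|>C_0\big(N^{-m}+\sqrt{N/T}+d^\kappa/T\big)\Big)\le e^{-d}.$$

## 6. Adaptive choice of resolution and block length

We tie $d$ to $N$ and select $N$ by the method of Lepskii (1991). Devroye *et al.* (2016) use a related device to serve several confidence levels at once. Let $N$ run through the powers of two in $[1,T/2]$, and put
$$d_N=\big\lfloor\min\{N,(NT)^{1/(2\kappa)}\}\big\rfloor,\qquad\hat f_N=\hat f_{N,d_N}.$$
Let $\hat N$ be the least $N$ such that
$$\|\hat f_N-\hat f_{N'}\|\le6C_0\sqrt{N'/T}\qquad\text{for all }N'\ge N\text{ in this grid}.$$
Finally, let $\hat f^*$ be the projection of $\hat f_{\hat N}$ onto the ball $\{v:\|v\|\le2^\gamma K^2\}$. This estimator does not depend on $u,m,p,q$.

**Theorem 6.1.** *In both schemes, for all $T\ge2$, all $u\ge5$ and all $m,p,q$ allowed in (A3),*
$$Q_T(\hat f^*,u)\le C\min\{1,\;T^{-m/(2m+1)}+\sqrt{u/T}+u^\kappa/T\}.$$
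*Consequently (1.1), (1.2) and (1.3) hold.*

In particular, we can read off the highest confidence level at which the usual rate survives.

**Corollary 6.1.** *Let $n_T=T^{1/(2m+1)}$ and $u_T\ge5$. As $T\to\infty$, each radius below is $O(T^{-m/(2m+1)})$ if and only if $u_T$ satisfies the condition beside it.*

| radius | condition |
|---|---|
| $R_T^G(u_T)$ | $u_T=O(n_T)$ |
| $R_T(u_T)$ | $u_T=O\big(n_T^{\min\{1,\,(m+1)/(1+2\gamma)\}}\big)$ |
| $R_T^{per}(u_T)$ | $u_T=O\big(n_T^{\min\{1,\,(m+1)/(2+2\gamma)\}}\big)$ |

Thus the whole Gaussian range of confidence levels is available at the usual rate exactly when $m\ge2\gamma$. It is available from the periodogram ordinates exactly when $m\ge1+2\gamma$.

## 7. Concluding remarks

1) The periodogram ordinates lose a power of $T$ even when $\gamma=0$, where $R_T\asymp R_T^G$ at all confidence levels. For example, $\gamma=0$, $m=1$ and $u=T^{3/7}$ give $R_T(u)\asymp T^{-2/7}$ and $R_T^{per}(u)\asymp T^{-1/7}$.

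2) Neumann also assumes that $f$ has bounded variation. Our upper bounds do not need this. For $m\ge1$, all spectral densities in our lower bounds have uniformly bounded variation and supremum norm. Adding his assumption, with large enough constants, then changes none of the rates.

3) Integration over $u$ in Theorem 6.1 gives $E\|\hat f^*-f\|^2\le CT^{-2m/(2m+1)}$. Hence the optimal tails cost nothing in the rate of the risk.

4) We have not determined $R_T^{per}(u)$ in general for $u>T^{3/(7+8\gamma)}$. The estimator $\hat f^*$ requires $K,\gamma,M$, and we do not claim that it can be computed efficiently. As usual in minimax theory, the processes in Theorems 3.1 and 3.2 depend on $T$ and $u$.

## 8. Proofs

We begin with three elementary facts.

First, let $P_0,P_1\in\mathcal P$ have spectral densities $f_0,f_1$. Suppose that, for all events $B$ determined by the data that $\hat f$ uses,
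$$P_1(B)\ge1/2\quad\text{implies}\quad P_0(B)>e^{-u}.\tag{8.1}$$
Then $Q_T(\hat f,u)\ge\|f_1-f_0\|/2$. Otherwise, take $x$ strictly between these two numbers; the event $B=\{\|\hat f-f_1\|\le x\}$ then violates (8.1).

Second, the Kullback–Leibler divergence satisfies $KL(P_1,P_0)\ge P_1(B)\log(1/P_0(B))-\log2$. Hence
$$P_1(B)\ge1/2\quad\text{implies}\quad P_0(B)\ge\tfrac14e^{-2KL(P_1,P_0)}.\tag{8.2}$$

Third, for $x>0$, $k\ge1$ and $u\ge5$,
$$u^xe^{-u/4}\le(2x)^x,\qquad k^k\le e^kk!,\qquad e^{u/2}>12.\tag{8.3}$$

Let $G_\delta$ be the law of Gaussian white noise with variance $K^2(1+\delta)$. Constant spectral densities satisfy (A3), so $G_\delta\in\mathcal P$ for $0\le\delta\le1$. Below, $\{\xi_t\}$ is an i.i.d. standard normal sequence, independent of all other variables, and $\eta\in(0,1/2]$ is a sufficiently small constant.

**Proof of Theorem 3.1.** (i) Take $\delta=\min\{1,\sqrt{u/T}\}$. For $T$ observations, $KL(G_\delta,G_0)\le T\delta^2/4\le u/4$. So (8.1) follows from (8.2) and (8.3), and $R_T^G(u)\ge c\delta$.

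The term $T^{-m/(2m+1)}$ comes from the standard hypercube, for which we must check (A2). Let $n=32\lceil T^{1/(2m+1)}\rceil$. Let $\chi\ne0$ be smooth, with compact support in $(0,\pi)$ and $|\chi|\le1$. For $\theta\in\{0,1\}^n$ put
$$v_\theta(\omega)=\sum_{i=1}^{n}\theta_i\,\chi(n|\omega|-(i-1)\pi),\qquad f_\theta=\frac{K^2}{2\pi}(1+\eta n^{-m}v_\theta).$$
The vanishing moments give $|\int v_\theta\psi_{j,k}|\le C2^{-j/2}\min\{1,(n2^{-j})^{r_0}\}$. Since $m<r_0$, (A3) holds for small $\eta$. By the Cauchy–Schwarz inequality, the Fourier coefficients of $v_\theta$ have absolute sum at most
$$C(n^{1/2}\|v_\theta\|+n^{-1/2}\|v_\theta'\|)\le Cn^{1/2}.$$
Since $m\ge1/2$, the Gaussian process $P_\theta$ with spectral density $f_\theta$ satisfies (A2) for small $\eta$.

The covariance matrix of the sample is $K^2(I+H)$, where $H$ has operator norm at most $1/2$. Therefore
$$KL(P_\theta,G_0)\le\tfrac12\operatorname{tr}H^2\le CT\eta^2n^{-2m}\le C\eta^2n.$$
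By the Varshamov–Gilbert lemma there are at least $2^{n/8}$ vectors $\theta$ at mutual Hamming distance at least $n/8$. Their spectral densities are $c\eta n^{-m}$ apart. For small $\eta$, Fano's inequality shows that every test between them has maximal error probability at least $1/2$; see Tsybakov (2009, Chapter 2) for both tools. Thus $R_T^G(u)\ge cn^{-m}$.

(ii) Put
$$\varepsilon=e^{-u/2},\qquad\lambda=\varepsilon/(2T),\qquad\delta=\eta\min\{1,u^{1+2\gamma}/T\}.$$
Let $Y_\tau$, $\tau\in\mathbb Z$, be independent Poisson variables with mean $\lambda$. Let $P_0$ be the law of
$$X_t=K(1+\delta V_t)^{1/2}\xi_t,\qquad V_t=\sum_{\tau=t-2T+1}^tY_\tau .$$
This is a strictly stationary white noise with variance $K^2(1+\delta\varepsilon)\le2K^2$. For finitely supported $z$,
$$\log Ee^{\sum z_tX_t}=\frac{K^2}2\sum_tz_t^2+\lambda\sum_\tau\Big[\exp\Big(\frac{K^2\delta}2\sum_{t=\tau}^{\tau+2T-1}z_t^2\Big)-1\Big].$$
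Hence the odd cumulants vanish, and for $k\ge2$
$$cum(X_{t_1},\dots,X_{t_{2k}})=\lambda(K^2\delta)^k\,\#\{\tau:\ \tau\le t_i<\tau+2T\text{ for all }i\}\;E\,\xi_{t_1}\cdots\xi_{t_{2k}}\ \ge0.$$
For fixed $t_1$ there are $2T$ relevant values of $\tau$. The sum over $t_2,\dots,t_{2k}$ is thus at most
$$\varepsilon(K^2\delta)^k\,E\,\xi_1(\xi_1+\dots+\xi_{2T})^{2k-1}=\varepsilon(K^2\delta)^k(2k-1)!!\,(2T)^{k-1}\le K^{2k}(4\eta k)^ku^{k(1+2\gamma)}e^{-u/2}.$$
By (8.3) this is at most $K^{2k}(C\eta)^k((2k)!)^{1+\gamma}$. So $P_0\in\mathcal P$ for small $\eta$.

The sample involves the $Y_\tau$ with $2-2T\le\tau\le T$. If their sum is one, and the nonzero term has $1-T\le\tau\le1$, then $V_1=\dots=V_T=1$. This event has probability
$$(T+1)\lambda e^{-(3T-1)\lambda}\ge\varepsilon/3,$$
and conditionally on it the sample has law $G_\delta$. Hence $G_\delta(B)\ge1/2$ implies $P_0(B)\ge e^{-u/2}/6>e^{-u}$, which is (8.1). The two spectral densities are at distance $K^2\delta(1-\varepsilon)/\sqrt{2\pi}\ge c\delta$. □

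**Proof of Theorem 3.2.** Put
$$\varepsilon=e^{-u/4},\qquad\delta=\eta\min\{1,\,u^{2+2\gamma}/T,\,(u/T)^{1/4}\}.$$
Let $Y_t,Y_t'$ be independent Poisson variables with mean $\varepsilon/(2T)$. Let $P_0$ be the law of the i.i.d. sequence
$$X_t=K\big(\xi_t+\sqrt{T\delta}\,(Y_t-Y_t')\big).$$
Its variance is $K^2(1+\delta\varepsilon)$. For $k\ge3$ and small $\eta$, (8.3) gives
$$|cum_k(X_t)|\le K^k(T\delta)^{k/2}\varepsilon\le K^k\eta^{k/2}u^{k(1+\gamma)}e^{-u/4}\le K^k(k!)^{1+\gamma}.$$
Thus $P_0\in\mathcal P$.

With probability $\varepsilon e^{-\varepsilon}\ge\varepsilon/2$ we have $\sum_{t\le T}(Y_t+Y_t')=1$. Condition on this event, and on the position and sign of the outlier. The variables $2\pi K^{-2}I_T(\omega_j)$, $0\le j\le T/2$, determine all ordinates. They are now independent and distributed as $|\zeta_j+\sqrt\delta|^2$. Here $\zeta_j$ is standard complex normal for $0<j<T/2$, and standard real normal otherwise. By rotational invariance, their joint law $P_*$ depends on neither the position nor the sign. Under $G_\delta$ the same variables are independent and distributed as $(1+\delta)|\zeta_j|^2$. Call this law $P_1$.

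We estimate $KL(P_1,P_*)$. Each of the at most two real coordinates contributes no more than $KL(N(0,1+\delta),N(\sqrt\delta,1))\le\delta$. For a complex coordinate, the density of $|\zeta_j+\sqrt\delta|^2$ is $e^{-x-\delta}\Psi(\delta x)$, where $\Psi(y)=\sum_{k\ge0}y^k/(k!)^2$. Its contribution is therefore
$$2\delta-\log(1+\delta)-E\log\Psi\big((\delta+\delta^2)U\big),\tag{8.4}$$
with $U$ standard exponential. Taylor's formula and the bound $0\le\log\Psi(y)\le y$ yield
$$|\log\Psi(y)-y+y^2/4-y^3/9|\le Cy^4\qquad\text{for all }y\ge0.$$
With $\delta_1=\delta+\delta^2$, the expectation in (8.4) thus equals
$$\delta_1-\tfrac12\delta_1^2+\tfrac23\delta_1^3+O(\delta^4)=\delta+\tfrac12\delta^2-\tfrac13\delta^3+O(\delta^4).$$
This is also the expansion of $2\delta-\log(1+\delta)$. Hence (8.4) is $O(\delta^4)$, and for small $\eta$
$$KL(P_1,P_*)\le CT\delta^4+2\delta\le u/8.$$

Let $B$ be an event determined by the ordinates, with $G_\delta(B)\ge1/2$. By (8.2),
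$$P_0(B)\ge\frac\varepsilon2\cdot\frac14e^{-u/4}=\frac18e^{-u/2}>e^{-u}.$$
So (8.1) holds, and the spectral densities are again at least $c\delta$ apart. □

**Proof of Proposition 3.1.** Let the $X_t$ be i.i.d. and symmetric, with $P(|X_t|>\eta Kx^{1+\gamma})=e^{-x}$ for $x\ge0$. Then $E|X_t|^k\le(C\eta K)^k(k!)^{1+\gamma}$. Expanding the logarithm of the formal moment series gives
$$|cum_k(X_t)|\le k!\sum_{n\ge1}\ \sum_{k_1+\dots+k_n=k,\ k_i\ge1}\ \prod_i\frac{E|X_t|^{k_i}}{k_i!}\le(2C\eta K)^k(k!)^{1+\gamma}.$$
So this process belongs to $\mathcal P$ for small $\eta$.

Let $x>Q_T(\hat f,u)$. With probability at least $1-e^{-u}$, the quantity (3.1) lies in a fixed interval of length $2\sqrt{2\pi}\,x$. Some $X_t^2$ has weight at least $1/T$ in (3.1). Conditioning on the other observations, we find an interval of length at most $2\sqrt{2\pi}\,Tx$ that contains $X_t^2$ with probability at least $1-e^{-u}$.

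The sets $[0,\eta^2K^2]$ and $[\eta^2K^2(u/2)^{2+2\gamma},\infty)$ both have probability greater than $e^{-u}$, so the interval meets both. This gives $Tx\ge cu^{2+2\gamma}$. □

**Proof of Lemma 4.1.** We may assume $a\le\rho$. Give each $e$ two *slots* $(e,1)$ and $(e,2)$, called partners. A slot $x$ of $e$ carries a time $t_x\in D_e$. The formula of Leonov and Shiryaev (1959) gives
$$W_n(e_0)\le\sum_F\sum_{\pi}\sum_{(t_x)}\ \prod_{e\in F}|A_e(t_{e,1},t_{e,2})|\prod_{V\in\pi}|cum(X_{t_x}:x\in V)|.\tag{8.5}$$
Here $\pi$ runs through the indecomposable partitions of $F\times\{1,2\}$, that is, those in which no nonempty proper union of cells is closed under taking partners. Since $EX_t=0$, only cells with at least two slots contribute.

Fix a slot and its time, and let $2\le r\le2n$. Sum the absolute cumulant of a cell over all *sets* of $r-1$ further slots and over their times. Each time can be carried by at most $2\mu$ slots, and each set has $(r-1)!$ orderings. By (A2) the sum is at most
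$$\frac{(2\mu)^{r-1}}{(r-1)!}K^r(r!)^{1+\gamma}\le C^r\mu^{r-1}n^{\gamma(r-2)},\tag{8.6}$$
where we used $r!\le2(2n)^{r-2}$.

*Partitions with $k\le n-1$ cells.* Fix a total order of all slots. Let $V_1$ be the cell of $x_1=(e_0,1)$. For $2\le i\le k$, let $x_i$ be the first slot outside $V_1\cup\dots\cup V_{i-1}$ whose partner lies in this union, and let $V_i$ be its cell. The slot $x_i$ exists by indecomposability, and it is determined by the earlier cells without knowledge of $F$. The slots $x_2,\dots,x_k$ belong to distinct forms. We keep the matrix entries of these forms and bound the other $n-k+1$ entries by $a$.

Fix $k$ and the sizes $r_i=\#V_i$; there are at most $4^n$ choices. Now sum in the order $i=k,k-1,\dots,1$. The remaining slots of $V_i$ and their times contribute (8.6). The time of $x_i$ then contributes $\beta$ if $i\ge2$, and $L$ if $i=1$. Since $\sum r_i=2n$, the result is at most
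$$C^nL\beta^{k-1}a^{n-k+1}\mu^{2n-k}n^{2\gamma(n-k)}=C^nn^{2\gamma}\mu^3La^2(\mu\beta)^{k-1}(\mu^2n^{2\gamma}a)^{n-k-1}.$$
As $a\le\rho$ and $n^{2\gamma}\le C^n$, this has the required form.

*Partitions with $n$ cells.* All cells are pairs, and they arrange the forms in a cycle. Number the forms $e_0,e_1,\dots,e_{n-1}$ along the cycle, leaving $e_0$ through $(e_0,1)$. Bound the product of the entries of $e_0$ and $e_{n-1}$ by the sum of their squared moduli.

In the term that keeps $e_{n-1}$, the cycle opens into a chain starting at $(e_0,1)$. In the term that keeps $e_0$, it opens into two chains starting at the slots of $e_0$, and we drop the requirement that they end in the same form. In either case we sum from the free ends. Each cell contributes $C\mu$ by (8.6), and each of the other $n-2$ forms contributes $\beta$. The squared entry contributes $\rho^2$ and the initial time contributes $L$. The total is at most $C^n\mu^2L\rho^2(\mu\beta)^{n-2}$. □

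**Proof of Proposition 4.1.** (i) Write $f$ as a constant plus $\sum_jf_j$, where $f_j=\sum_k\alpha_{j,k}\psi_{j,k}$. By (2.2), $\|f_j\|\le M2^{-j/2}$. Parseval's identity and (2.1) give
$$\Big(\sum_r\min\{1,|r|/\ell\}^2c_r^2\Big)^{1/2}\le C\sum_j\min\{\|f_j\|,\|f_j'\|/\ell\}\le C\ell^{-1/2}.\tag{8.7}$$
In Scheme I, $EJ_b$ arises from $f$ on replacing $c_r$ by $(1-|r|/\ell)_+c_r$, so (8.7) bounds the bias. In Scheme II,
$$E\check c_r=c_r+\frac{|r|}T(c_{T-|r|}-c_r)\qquad\text{for }|r|<\ell.$$
Since $T-|r|>\ell$, (8.7) also bounds the additional terms. Finally, $\ell\ge T/(4d)$.

(ii) This part uses only (A2). Let $\mathcal E$ index nine copies of $Z_b(g)$ and nine copies of $Z_b(\bar g)$ for each $b\in S$. The moment to be estimated is $E\prod_{e\in\mathcal E}Z_e$.

Suppose that $W_n(e)\le\tau^n$ for all $e$ and all $2\le n\le18d$. Expand the moment into cumulants; those of order one vanish. List the cells of each partition so that each contains the first index not used before, and fix their sizes. Summing over the cells in reverse order, and then over the sizes, we obtain
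$$E\prod_{e\in\mathcal E}Z_e\le(2\tau)^{18d}.$$
It remains to find $\tau$. Put $g_r=\int g(\omega)\cos(r\omega)\,d\omega$. Then $|g_r|\le\|g\|_1$ and $\sum_r|g_r|^2\le2\pi\|g\|^2$.

In Scheme I, the matrix of $Z_b(g)$ has entries $g_{t-t'}/(2\pi\ell)$ on the $b$-th block. Lemma 4.1 applies with
$$\mu=18,\qquad L=\ell,\qquad a=\|g\|_1/\ell,\qquad\rho=\|g\|/\ell,\qquad\beta=\|g\|/\sqrt\ell.$$
We can thus take $\tau=C(\ell^{-1/2}\|g\|+d^{2\gamma}\ell^{-1}\|g\|_1)$, which is the assertion.

In Scheme II, each row has fewer than $2\ell$ nonzero entries, namely $(1-|r|/\ell)g_r/(2\pi T)$. We may take
$$L=T,\qquad a=\|g\|_1/T,\qquad\rho=\|g\|/T,\qquad\beta=\|g\|/\sqrt{dT}.$$
Apply Lemma 4.1 separately to each subfamily of size $n$, with $\mu=n$. This gives
$$W_n(e)\le\frac{(18d)^{n-1}}{(n-1)!}\,C^nn^{n+1}T\rho^2(\beta+n^{1+2\gamma}a)^{n-2}\le C^n\,dT\rho^2\,(d\beta+d^{2+2\gamma}a)^{n-2}.$$
We can thus take $\tau=C(\sqrt{d/T}\,\|g\|+d^{2+2\gamma}T^{-1}\|g\|_1)$. □

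**Proof of Proposition 5.1.** Put $\Delta=\sqrt{N/T}+d^\kappa/T$. Let $\{\chi_i\}$ be the finitely many basis functions that occur in $\mathcal M_N$. Give the weight $w_i=1$ to the scaling functions and $w_i=2^j/N$ to the wavelets of level $j$. Let $\Lambda$ be the set of indices of the nonzero coefficients of any $g\in\mathcal G_N$. Then
$$\sum_iw_i^{-2}\le3N,\qquad\sum_{i\in\Lambda}w_i^{1/4}\le N+2N\sum_{k\ge0}2^{-k/4}\le14N.\tag{8.8}$$

Below, $\nu=(\nu_i)$ runs through the multi-indices with $\sum_i\nu_i=d$, and $\binom d\nu=d!/\prod_i\nu_i!$. If $y_i\ge0$ and $\sum_iy_i\le14N$, then with $z=d/(2N)\le1/2$,
$$\sum_\nu\ \prod_{i:\nu_i>0}y_i\le z^{-d}\prod_i\Big(1+\frac{y_iz}{1-z}\Big)\le z^{-d}e^{28Nz}\le(CN/d)^d.\tag{8.9}$$

*Coefficients of the products.* For $\#S=d$, define random variables $H_{S,\nu}$ by the polynomial identity
$$p_S(\theta):=\prod_{b\in S}Z_b\Big(\sum_i\theta_i\chi_i\Big)=\sum_\nu\binom d\nu^{1/2}H_{S,\nu}\,\theta^\nu .$$
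Fix $\nu$, and put $\theta_i(\zeta)=\zeta_i\sqrt{\nu_i/d}$ with $|\zeta_i|=1$. Integration with respect to normalized Haar measure on the torus gives
$$\Big[\binom d\nu\prod_i(\nu_i/d)^{\nu_i}\Big]^{1/2}H_{S,\nu}=\int\bar\zeta^{\,\nu}\,p_S(\theta(\zeta))\,d\zeta .$$
The square bracket is at least $d!/d^d\ge e^{-d}$. The function $\sum_i\theta_i(\zeta)\chi_i$ has $L_2$-norm one and at most $d$ nonzero coefficients. By (2.1), its $L_1$-norm is at most $C\sqrt{d/N}$. Minkowski's inequality and Proposition 4.1(ii) now yield
$$(E|H_{S,\nu}|^{18})^{1/18}\le\big(C\sqrt{d/N}\,\Delta\big)^d.\tag{8.10}$$

*One event for all directions.* Put $w(\nu)=\prod_{i:\nu_i>0}w_i$ and
$$U=\sum_{\#S=d}\ \sum_\nu w(\nu)^{-2}|H_{S,\nu}|^{18}.$$
There are at most $4^d$ sets $S$. By (8.8)–(8.10) and Markov's inequality, with probability at least $1-e^{-d}$,
$$U^{1/18}\le(N/d)^{d/18}\big(C\sqrt{d/N}\,\Delta\big)^d.\tag{8.11}$$

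Assume (8.11), and let $g=\sum_{i\in\Lambda}\theta_i\chi_i\in\mathcal G_N$. We have $\sum_\nu\binom d\nu\theta^{2\nu}=\|g\|^{2d}=1$. Hölder's inequality with the exponents $2$, $18$ and $9/4$, followed by (8.8) and (8.9), gives
$$|p_S(\theta)|\le U^{1/18}\Big(\sum_{\nu:\ \operatorname{supp}\nu\subset\Lambda}w(\nu)^{1/4}\Big)^{4/9}\le U^{1/18}(CN/d)^{4d/9}\le(C\Delta)^d,$$
because $1/18+4/9=1/2$. Among $2d-1$ real numbers, at least $d$ have modulus at least that of the median. Hence
$$\big|\operatorname*{med}_bZ_b(g)\big|^d\le\max_S|p_S(\theta)|\le(C\Delta)^d.\qquad\square$$

**Proof of Theorem 5.1.** Let $v_0\in\mathcal M_N$ keep the scaling coefficients of $f$ at level $j_0$ and, at each level $j\ge j_0$, its $k_j$ wavelet coefficients of largest modulus. Removing the $k$ largest entries of a vector $x$ leaves an $\ell_2$-norm of at most $(k+1)^{1/2-1/\tilde p}\|x\|_{\ell_{\tilde p}}$. By (2.2) and $1/\tilde p-1/2\le1/2\le s$,
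$$\|f-v_0\|\le\sum_{j\ge j_0}(k_j+1)^{1/2-1/\tilde p}M2^{-js}\le MN^{-m}\sum_{j\ge j_0}2^{-(j-j_0)/4}\le7MN^{-m}.$$
On the event of Proposition 5.1, Proposition 4.1(i) and $d\le N$ give
$$D(v_0)\le C\Delta+\|EJ_1-f\|+\|f-v_0\|\le C(\Delta+N^{-m}).$$
If $\hat f_{N,d}\ne v_0$, their normalized difference belongs to $\mathcal G_N$. Therefore
$$\|\hat f_{N,d}-v_0\|\le D(\hat f_{N,d})+D(v_0)\le2D(v_0).$$
The triangle inequality completes the proof. None of the constants depends on $m,p,q$. □

**Proof of Theorem 6.1.** Choose $A=A(\gamma)\ge1$ so large that $\sum_{i\ge0}\exp(2-A2^{i/(2\kappa)})\le1$. Let $N_*$ be the least power of two with
$$N_*\ge\max\{T^{1/(2m+1)},\ Au,\ (Au)^{2\kappa}/T\}.$$
Then
$$\sqrt{N_*/T}\le C\big(T^{-m/(2m+1)}+\sqrt{u/T}+u^\kappa/T\big).$$
The final projection does not increase the error, and it bounds the error by $2^{1+\gamma}K^2$. This settles the case $N_*>T/2$.

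Otherwise, consider the grid points $N=2^iN_*$, $i\ge0$. They satisfy
$$N^{-m}\le\sqrt{N/T},\qquad d_N^\kappa/T\le\sqrt{N/T},\qquad d_N\ge Au2^{i/(2\kappa)}-1.$$
By Theorem 5.1, the bounds $\|\hat f_N-f\|\le3C_0\sqrt{N/T}$ hold for all these $N$, except with probability at most
$$\sum_{i\ge0}\exp(1-Au2^{i/(2\kappa)})\le e^{-u}.$$
When they hold, $N_*$ passes the selection rule, so $\hat N\le N_*$ and
$$\|\hat f_{\hat N}-f\|\le\|\hat f_{\hat N}-\hat f_{N_*}\|+\|\hat f_{N_*}-f\|\le9C_0\sqrt{N_*/T}.$$
This proves the bound for $Q_T(\hat f^*,u)$.

Scheme I and Theorem 3.1 give (1.2). The Gaussian members of $\mathcal P$ satisfy (A2) with $(K,\gamma)$ replaced by $(2^{\gamma/2}K,0)$. Scheme I for these parameters and Theorem 3.1(i) give (1.1). Finally, $u\le T^{3/(7+8\gamma)}$ implies $u^{2+2\gamma}/T\le(u/T)^{1/4}\le1$. So Scheme II and Theorems 3.1 and 3.2 give (1.3). □

**Proof of Corollary 6.1.** Put $\rho_T=T^{-m/(2m+1)}$, so that $T\rho_T^2=n_T$ and $T\rho_T=n_T^{m+1}$. The first two rows follow from (1.1) and (1.2). Sufficiency in the third row follows from Theorem 6.1 for Scheme II.

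Conversely, let $R_T^{per}(u_T)=O(\rho_T)$. Theorem 3.1 gives $u_T=O(n_T)$. By Theorem 3.2, for each large $T$ either $u_T^{2+2\gamma}\le C'n_T^{m+1}$ or $u_T\le C'T\rho_T^4$, with $C'$ independent of $T$. Since $m\ge1/2$, we have $T\rho_T^4\le1$. In both cases $u_T=O(n_T^{(m+1)/(2+2\gamma)})$. □

## References

1. Bentkus, R. (1986). Rate of uniform convergence of statistical estimators of spectral density in spaces of differentiable functions. *Lithuanian Math. J.* **26**, 209–219.
2. Bigot, J., Biscay Lirio, R., Loubes, J.-M. and Muniz Alvarez, L. (2009). Adaptive estimation of spectral densities via wavelet thresholding and information projection. arXiv:0912.2026.
3. Birgé, L. and Massart, P. (2000). An adaptive compression algorithm in Besov spaces. *Constr. Approx.* **16**, 1–36.
4. Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148–1185.
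5. Comte, F. (2001). Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli* **7**, 267–298.
6. Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.
7. Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695–2725.
8. Götze, F., Sambale, H. and Sinulis, A. (2021). Concentration inequalities for polynomials in α-sub-exponential random variables. *Electron. J. Probab.* **26**. arXiv:1903.05964.
9. Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* **4**, 319–329.
10. Lepskii, O. V. (1991). Asymptotically minimax adaptive estimation I. *Theory Probab. Appl.* **36**, 682–697.
11. Lugosi, G. and Mendelson, S. (2019a). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* **47**, 783–794.
12. Lugosi, G. and Mendelson, S. (2019b). Near-optimal mean estimators with respect to general norms. *Probab. Th. Rel. Fields* **175**, 957–973.
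13. Ma, T., Verchand, K. A. and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.
14. Neumann, M. H. (1996). Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. *J. Time Ser. Anal.* **17**, 601–633.
15. Rudzkis, R. (1978). Large deviations for estimates of spectrum of stationary series. *Lithuanian Math. J.* **18**, 214–226.
16. Schmidt, J. P., Siegel, A. and Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* **8**, 223–250.
17. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
18. Zheng, Y. and Lamperski, A. (2024). Non-asymptotic analysis of classical spectrum estimators with L-mixing time-series data. arXiv:2410.02951.
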